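# Planar Fuel Treatment Scheduling with Bounded Regrowth Times: Optimal Risk with (1+ε) Budgets over Any Horizon

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-period Vertex Cover, Wildfire, Fuel Management, Planar Graphs, Budget Constraints, Approximation Schemes, NP-hardness.

**Abstract:** In budget constrained fuel treatment scheduling ($BFTS$), the cells of a landscape are treated under a separate budget in each period, and treated vegetation becomes old again after a given number of periods. The risk to be minimised is the weight of adjacent old pairs, summed over time. We consider planar landscapes whose regrowth times are bounded by a constant $o$. For every fixed $\varepsilon>0$ we give a polynomial algorithm whose plan has risk at most the optimum and spends at most $1+\varepsilon$ times the budget in every period. The horizon is part of the input, and costs, budgets and weights may vary freely with time. Patches of old vegetation may also be limited to a fixed number of cells. If every affordable treatment is a small enough fraction of its budget, a forecast of $O(o/\varepsilon)$ periods suffices. For $o\ge2$ this order is optimal among deterministic algorithms. Finally, $BFTS$ is NP-hard in rectangular grids with unit costs, one vegetation type, 61 periods and regrowth time 41. This confirms a conjecture of Demange and Tanasescu on constant horizons and regrowth times.

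## 1 INTRODUCTION

Land managers reduce the spread of wildfire by burning or harvesting selected parts of a landscape. The effect is temporary, since the vegetation grows back, and the resources are granted year by year. The model of (Minas et al., 2014) captures both features. The landscape is a graph of cells, each period has its own budget, and one minimises the number of adjacent pairs of old cells over the horizon. This problem, $BFTS$, and its variants have mostly been solved by integer programming and heuristics (Rachmawati et al., 2016; Della Croce et al., 2020).

A graph approach was proposed in (Demange and Tanasescu, 2016). That paper studies a simpler problem without budgets, in which the total cost of avoiding all old pairs is minimised. For constant treatment costs it obtains an asymptotic approximation scheme in planar graphs. It asks for approximation results for $BFTS$, and for an extension to the fragmentation of old vegetation into small patches (Edwards and Farr, 2001). It also announces that $BFTS$ is NP-hard in grids with unit costs and one vegetation type, and conjectures that it stays hard when the horizon and the regrowth time are constants.

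The later theoretical results on $BFTS$ that we know of are negative. In (Della Croce et al., 2020) it is shown to be strongly NP-hard on paths, using unbounded horizons and regrowth times. It is also shown to have no approximation ratio with two periods, using costs that encode PARTITION. Neither reduction has unit costs. To our knowledge, no approximation guarantee for $BFTS$ was known.

Our main result (Theorem 1) is that, for planar graphs and bounded regrowth times, the optimal risk can be reached in polynomial time if each budget is increased by an arbitrarily small fixed percentage. This holds for any horizon, and with a fixed limit on patch sizes. Unless P = NP, neither the increase, nor the restriction on the graph, nor the bound on regrowth times can simply be dropped. For small treatments we also determine the order of the forecast that a deterministic planner needs. Theorem 2 proves the hardness conjecture, with a horizon longer than the regrowth time.

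The difficulty in Theorem 1 is the horizon. A fixed number of periods can be handled by the shifting method of (Baker, 1994). If we simply cut a long horizon into pieces, however, each cut may double the spending in the periods around it. This is harmless for a total cost but not for yearly budgets. We therefore compute plans for overlapping windows and pass gradually from each to the next. Planarity lets us divide the landscape into cheap regions that change plan at different dates.

Several ingredients have precedents. Overlapping finite-horizon solutions are averaged in online convex optimisation (Lin et al., 2012). Separators are used to mix two discrete solutions in the analysis of local search (Mustafa and Ray, 2010; Chan and Har-Peled, 2012). We round a basic solution of a linear program as in (Lenstra et al., 1990).

## 2 THE MODEL

We follow the formulation of (Della Croce et al., 2020), with the following data:

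- $G=(I,E)$ is the graph of the $n$ cells, and $1,\dots,T$ are the periods;
- cell $i$ has an integer initial age $a_i\ge0$ and an integer regrowth time, or *threshold*, $o_i\ge1$, and $o$ is an upper bound on the thresholds;
- $c_{i,t}$ is the cost of treating cell $i$ in period $t$, and $b_t$ is the budget of period $t$;
- $w_{e,t}$ is the weight of edge $e$ in period $t$.

Costs, budgets and weights are non-negative rationals, listed for each period.

A *treatment* is a pair $(i,t)$ and a *plan* is a set $X$ of treatments. A treatment resets the age of its cell to zero. Otherwise the age grows by one per period. Thus cell $i$ is *old* in period $t$ if $t\ge o_i-a_i$ and $X$ contains no $(i,s)$ with $t-o_i<s\le t$. Adding treatments never makes a cell old.

Let $O_t(X)$ be the set of old cells in period $t$. The cost and the risk of that period are

$$c_t(X)=\sum_{i:(i,t)\in X}c_{i,t},\qquad r_t(X)=\sum_{e\in E,\ e\subseteq O_t(X)}w_{e,t},$$

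and the risk of the plan is $r(X)=\sum_t r_t(X)$.

A *patch* is a connected component of $G[O_t(X)]$. We fix a limit $\kappa\in\{1,2,\dots\}\cup\{\infty\}$. A plan is *feasible* if $c_t(X)\le b_t$ for all $t$ and no patch ever has more than $\kappa$ cells. The aim is to find a feasible plan of minimum risk. The case $\kappa=\infty$ is $BFTS$, the case $\kappa=1$ forbids all old pairs, and the other values express fragmentation.

### 2.1 Graph Notions Used in the Proofs

Choose a root in each component of $G$. The *layer* of a cell is its distance from its root, so adjacent cells lie in equal or consecutive layers. We use the following standard fact (Baker, 1994; Eppstein, 2000).

**Fact 1.** *In a planar graph, any $q$ consecutive layers induce a subgraph with a tree decomposition of width at most $3q+1$, which can be found in polynomial time.*

A second standard fact splits such a subgraph into light components.

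**Fact 2.** *Suppose a graph has non-negative vertex weights of total at most $M$ and a given tree decomposition with bags of size at most $\beta$. For any $\gamma>0$, one can delete in polynomial time at most $\beta M/\gamma$ vertices so that every remaining component weighs at most $\gamma$.*

*Proof.* Root the decomposition. Take a lowest node such that the vertices in the bags of its subtree weigh more than $\gamma$, and delete its bag. The other vertices of the subtree form components that each lie in the subtree of one child, and so weigh at most $\gamma$. Set them aside and repeat. Each round removes weight more than $\gamma$. □

## 3 AN APPROXIMATION SCHEME FOR $BFTS$

Call a plan *$\varepsilon$-good* if

- it costs at most $(1+\varepsilon)b_t$ in every period $t$,
- all its patches have at most $\kappa$ cells, and
- its risk is at most that of every feasible plan.

We first explain why we aim at this guarantee.

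**Remark 1.** Take $\kappa=\infty$, unit costs and weights, and all cells initially old.

1. With $T=1$, zero risk is achievable exactly when $G$ has a vertex cover of size at most $b_1$. This is NP-hard to decide in planar graphs (Garey and Johnson, 1977). So exact budgets allow no approximation ratio for the risk, unless P = NP.
2. For the same reason, finding $\varepsilon$-good plans in general graphs for every $\varepsilon>0$ would give an approximation scheme for vertex cover. None exists unless P = NP (Dinur and Safra, 2005).
3. With $T=n$, all thresholds equal to $n$, unit budgets and $\varepsilon<1$, an $\varepsilon$-good plan treats at most one cell per period. Ordering the cells by first treatment then minimises the sum, over the edges, of the position of their earlier end. This is MIN SUM VERTEX COVER, which is NP-hard in planar graphs (Biniaz et al., 2026). So some restriction on the thresholds is needed.

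In the rest of this section $G$ is planar and $0<\varepsilon\le1$. Let $k=\kappa$ if $\kappa$ is finite and $k=1$ otherwise. Set

$$\eta=\frac{\varepsilon}{6},\qquad h=\left\lceil\frac{o}{\eta}\right\rceil,\qquad L=o+h,\qquad p=\left\lceil\frac{8kL}{\eta}\right\rceil,\qquad \delta=\frac{\eta^2}{72\,k\,p\,L^4}.$$

We discard every treatment with $c_{i,t}>b_t$. If $b_t>0$ we divide the costs of period $t$ by $b_t$. If $b_t=0$, only free treatments remain in that period. We may therefore assume that all budgets equal 1. A treatment is *large* if it costs more than $\delta$, and *small* otherwise.

By appending periods with zero weights and free treatments, we may also assume that $T=mL$. Split the horizon into consecutive *blocks* $B_1,\dots,B_m$ of $L$ periods, and put $B_0=B_{m+1}=\emptyset$. If $t$ is the $u$-th period of its block, let

$$\alpha_t=\max(0,u-o)/h\in[0,1].$$

For $0\le j\le m$, the $j$-th *window* is $W_j=B_j\cup B_{j+1}$. Its *active* periods are all its periods except the first $o$ periods of $B_j$. A *window plan* for $W_j$ is a plan with treatments only in $W_j$, whose patches in the active periods have at most $\kappa$ cells. Its *score* is

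$$\rho_j(X)=\sum_{t\in B_j}\alpha_t\,r_t(X)+\sum_{t\in B_{j+1}}(1-\alpha_t)\,r_t(X).$$

Only active periods contribute to the score.

Let $X^*$ be a feasible plan and $X^*_j$ its restriction to $W_j$. In the active periods of $W_j$ these two plans have the same old cells. Hence $X^*_j$ is a window plan, and

$$\sum_{j=0}^{m}\rho_j(X^*_j)=r(X^*).\tag{1}$$

Proposition 1 solves one window. Proposition 2 passes from one window plan to the next.

**Proposition 1.** *Let $F$ be a set of large treatments in $W_j$. Call a window plan a competitor if its set of large treatments is $F$ and it costs at most 1 in each period. There is a procedure, polynomial for fixed $o,\kappa,\varepsilon$, that either correctly reports that no competitor exists, or returns a window plan $X$ such that:*

1. *the set of large treatments of $X$ is $F$;*
2. *$X$ costs at most $1+\eta$ in each period;*
3. *the score of $X$ is at most that of every competitor.*

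*Proof.* Fix a shift $s\in\{0,\dots,p-1\}$. For $q\in\mathbb Z$, the $q$-th *slab* is the subgraph induced by layers $s+qp$ to $s+(q+1)p+k-1$. Every connected set of at most $k+1$ cells lies in some slab. In particular every edge does. Each cell lies in one or two slabs, and it lies in two for exactly $k$ of the $p$ shifts.

Let $\widehat G$ be the disjoint union of the slabs. Copies of a cell inherit its data. One copy of each edge receives its weights, and any other copy receives weight zero.

We impose the treatments of $F$ on all copies of their cells, pay for them only once, and forbid the other large treatments. Small treatments are paid for on each copy, with their costs rounded down to multiples of $\eta/(4n)$. We compute a window plan of minimum score on $\widehat G$ subject to a cost of at most $1+\eta/2$ in each period, counted in this way.

By Fact 1, $\widehat G$ has treewidth $O(p)$, so this can be done by dynamic programming. A state at a bag records:

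- the periods in which each cell of the bag is treated;
- for each period, the rounded cost of the small treatments chosen so far;
- if $\kappa$ is finite, for each active period, the partition of the old cells of the bag into partial patches, with their sizes.

The table stores the least score of each state. There are $2^{O(Lp\log p)}(n/\eta)^{O(L)}$ states per bag.

We project the solution to $G$ by treating a cell whenever one of its copies is treated. There are at most $2n$ copies, so undoing the rounding adds at most $\eta/2$ per period. The cost is therefore at most $1+\eta$.

A cell that is old in the projection is old in all its copies, so the score does not increase. A patch with more than $\kappa$ cells would contain a connected set of $\kappa+1$ cells, and this set would be old in some slab. Hence the projection is a window plan. We return the best projection over all shifts, or report failure if there is none.

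Finally, let $X'$ be a competitor. Its total cost is at most $2L$. So for some shift, its treatments on duplicated cells cost at most $2Lk/p\le\eta/2$ in total. For that shift, applying $X'$ to all copies gives an admissible solution on $\widehat G$ with the same score as $X'$. □

**Proposition 2.** *Let $1\le j\le m$, and let $X^-$ and $X^+$ be window plans for $W_{j-1}$ and $W_j$. Suppose that both cost at most $1+\eta$ in each period and that they have the same large treatments in $B_j$. Then one can compute in polynomial time a set $Y_j$ of treatments in $B_j$ with the following properties.*

*(a) $Y_j$ costs at most $1+\varepsilon$ in each period.*

*(b) $Y_j$ contains all treatments of $X^+$ in the last $o$ periods of $B_j$.*

*(c) Let $Y$ be any plan that contains $Y_j$ and all treatments of $X^-$ in the $o$ periods before $B_j$. Then the patches of $Y$ in the periods of $B_j$ have at most $\kappa$ cells, and*

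$$\sum_{t\in B_j}r_t(Y)\le\sum_{t\in B_j}\big((1-\alpha_t)\,r_t(X^-)+\alpha_t\,r_t(X^+)\big).\tag{2}$$

*Proof.* Number the periods of $B_j$ as $1,\dots,L$. Periods $o+1,\dots,L$ are active for both plans. Let $\mu(i)$ be the cost of the small treatments of cell $i$ in $B_j$, added over the two plans. Then

$$\mu(I)\le 2L(1+\eta)\le4L,\qquad \mu(i)\le2L\delta.$$

*Step 1: dividing the landscape.* For a residue $s$ modulo $p$, consider the cells whose layer differs by less than $k$ from an integer congruent to $s$. Each cell belongs to fewer than $2k$ of these $p$ sets. So we can choose $s$ for which the set has measure at most $8kL/p\le\eta$. Let $Z_1$ be the union of the layers congruent to $s$.

By Fact 1, $G-Z_1$ has a tree decomposition with bags of size at most $3p$. Fact 2, with $\gamma=\eta/L$, gives a set $Z_2$ of at most $12pL^2/\eta$ further cells to delete. Put $Z=Z_1\cup Z_2$ and call the components of $G-Z$ *regions*. Every region $P$ satisfies

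$$\mu(P)\le\eta/L.\tag{3}$$

If $\kappa=\infty$, let $\overline Z=Z$. Otherwise, obtain $\overline Z$ from $Z$ by adding every patch of $X^-$ or $X^+$, in any of the periods $o+1,\dots,L$, that meets $Z$.

The cells of a patch meeting $Z_1$ are at distance less than $k$ from $Z_1$. So $Z_1$ and these patches have total measure at most $\eta$. The set $Z_2$ and the patches meeting it have at most $(2kL+1)|Z_2|\le3kL|Z_2|$ cells. Consequently

$$\mu(\overline Z)\le\eta+3kL\cdot\frac{12pL^2}{\eta}\cdot2L\delta=2\eta.\tag{4}$$

*Step 2: changing plan.* Each region $P$ will receive a date $\theta(P)\in\Theta=\{o+1,\dots,L\}$. Note that $|\Theta|=h$. The set $Y_j$ consists of the following treatments in $B_j$:

- on $\overline Z$, all treatments of both plans;
- on each region $P$, the treatments of $X^-$ in periods $t<\theta(P)$ and those of $X^+$ in periods $t>\theta(P)-o$.

Since $\theta(P)\le L$, property (b) holds.

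Let $Y$ be as in (c), and let $t\in B_j$. Whether a cell is old in period $t$ depends only on its treatments in $(t-o,t]$, and $X^+$ has no treatment before $B_j$. Therefore, for every region $P$,

$$\begin{aligned}
O_t(Y)\cap\overline Z&\subseteq O_t(X^-)\cap O_t(X^+),\\
O_t(Y)\cap P&\subseteq O_t(X^-)\quad\text{if }t<\theta(P),\\
O_t(Y)\cap P&\subseteq O_t(X^+)\quad\text{if }t\ge\theta(P).
\end{aligned}\tag{5}$$

*Step 3: patch sizes.* Suppose that $\kappa$ is finite. If $t\le o$, then (5) gives $O_t(Y)\subseteq O_t(X^-)$, and $t$ is active for $X^-$, so the limit holds.

Now let $t>o$, and let $Q$ be a patch of $Y$. If $Q$ avoids $Z$, it lies in one region. By (5) it then lies in a patch of $X^-$ or of $X^+$.

Otherwise take $z\in Q\cap Z$. This cell is old under both plans. Let $Q^-$ and $Q^+$ be its two patches, which are contained in $\overline Z$. Suppose that $i\in Q\cap Q^-\cap Q^+$ and that $i'\in Q$ is adjacent to $i$. By (5), $i'$ is old under at least one of the two plans, so $i'\in Q^-\cup Q^+\subseteq\overline Z$. By (5) again it is old under both, so $i'\in Q^-\cap Q^+$. Since $Q$ is connected, $Q\subseteq Q^-\cap Q^+$.

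In all cases $|Q|\le\kappa$, whatever dates are chosen.

*Step 4: choosing the dates.* Let $c^\pm_{P,t}$ be the cost of the small treatments of $X^\pm$ on $P$ in period $t$. Let $r^\pm_{P,t}$ be the part of $r_t(X^\pm)$ due to edges with an end in $P$. No edge meets two regions. For $\theta\in\Theta$ define

$$C_{P,\theta,t}=\mathbf 1_{t<\theta}\,c^-_{P,t}+\mathbf 1_{t>\theta-o}\,c^+_{P,t},\qquad R_{P,\theta}=\sum_{t<\theta}r^-_{P,t}+\sum_{t\ge\theta}r^+_{P,t}.$$

By (5), the risk of $Y$ during $B_j$ on the edges meeting $P$ is at most $R_{P,\theta(P)}$.

Let $g_t$ be the cost of the common large treatments in period $t$. Consider the linear program that minimises $\sum_{P,\theta}R_{P,\theta}\,z_{P,\theta}$ over $z\ge0$ subject to

$$\sum_{\theta}z_{P,\theta}=1\quad\text{for all }P,\qquad
\sum_{P,\theta}C_{P,\theta,t}\,z_{P,\theta}\le(1+\eta)(1+\eta-g_t)\quad\text{for all }t.$$

The uniform point $z_{P,\theta}=1/h$ is feasible. Indeed, the small treatments of each plan cost at most $1+\eta-g_t$ in period $t$, and for $\theta$ uniform in $\Theta$,

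$$\Pr[t<\theta]+\Pr[t>\theta-o]\le1+\frac{o-1}{h}\le1+\eta.$$

Since $\Pr[\theta\le t]=\alpha_t$, the value of the uniform point is

$$\sum_P\sum_t\big((1-\alpha_t)\,r^-_{P,t}+\alpha_t\,r^+_{P,t}\big).\tag{6}$$

Compute an optimal vertex $z$. If there are $N$ regions, it has at most $N+L$ positive coordinates. Each region has at least one, so at most $L$ regions have more than one. For each $P$, let $\theta(P)$ minimise $R_{P,\theta}$ among the dates with $z_{P,\theta}>0$.

Then $\sum_PR_{P,\theta(P)}$ is at most (6). The edges that meet no region have both ends in $Z$. By (5), such an edge is old under $Y$ only when it is old under both plans. Adding these edges gives (2).

It remains to bound the cost in period $t$. There are four contributions:

- the large treatments cost at most $g_t$;
- the regions with a single positive coordinate cost at most $(1+\eta)(1+\eta-g_t)$;
- the other regions cost at most $L\cdot\eta/L=\eta$, by (3);
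- the small treatments on $\overline Z$ cost at most $2\eta$, by (4).

The total is at most $(1+\eta)^2+3\eta\le1+6\eta=1+\varepsilon$, which proves (a). □

The two propositions combine to give the main result.

**Theorem 1.** *Fix $o\ge1$, $\kappa\in\{1,2,\dots\}\cup\{\infty\}$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm that, given an instance on a planar graph with all thresholds at most $o$, either returns an $\varepsilon$-good plan or correctly reports that no feasible plan exists. The horizon, initial ages, costs, budgets and weights are arbitrary.*

*Proof.* A *profile* of a block is a set of large treatments in that block that costs at most 1 in each period. It has at most $1/\delta$ treatments per period, so a block has at most $(n+1)^{L/\delta}$ profiles. The blocks $B_0$ and $B_{m+1}$ have only the empty profile.

Build a directed graph whose nodes are the profiles of $B_0,\dots,B_{m+1}$. For each profile $F$ of $B_j$ and each profile $F'$ of $B_{j+1}$, apply Proposition 1 to $W_j$ and $F\cup F'$. If a window plan is returned, add an arc from $F$ to $F'$ whose length is its score.

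The profiles of any feasible plan $X^*$ form a path from $B_0$ to $B_{m+1}$, because each $X^*_j$ is a competitor. By (1), this path has length at most $r(X^*)$. So if there is no path, we report that no feasible plan exists.

Otherwise take a shortest path, with window plans $X^0,\dots,X^m$. Consecutive plans have the same large treatments in their common block. Apply Proposition 2 to $X^{j-1}$ and $X^j$ for $j=1,\dots,m$, and let $Y=Y_1\cup\dots\cup Y_m$.

Property (b) for block $j-1$ supplies the hypothesis of (c) for block $j$. For $j=1$ that hypothesis is empty. Hence $Y$ respects the limit $\kappa$, and by (a) it costs at most $1+\varepsilon$ in every period. Summing (2) over the blocks gives

$$r(Y)\le\sum_{j=0}^m\rho_j(X^j)\le r(X^*)$$

for every feasible plan $X^*$.

The running time is $T\cdot n^{(ok/\varepsilon)^{O(1)}}$, up to a factor polynomial in the bit length of the numbers. □

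The theorem also determines, almost exactly, the yearly budget needed to keep a landscape fragmented.

**Corollary 1.** *Fix $o$ and a finite $\kappa$. For planar graphs with thresholds at most $o$ and any horizon, the problem of minimising $\max_t c_t(X)$ while keeping every patch to at most $\kappa$ cells has a polynomial time approximation scheme.*

*Proof.* Let $c_{\min}$ be the least positive cost. Run the algorithm with a common budget $b$, for $b=0$ and for $b=c_{\min}(1+\varepsilon)^q$, $q=0,1,\dots$, until $b$ exceeds the sum of all costs. The first plan returned is within a factor $(1+\varepsilon)^2$ of the optimum. □

In practice, distant costs and budgets are unknown. Say that an algorithm has *forecast* $\ell$ if it chooses the treatments of period $t$ from the graph, the thresholds, the initial ages and the data of the periods up to $t+\ell$ only.

**Corollary 2.** *Consider planar instances with thresholds at most $o$ that have a feasible plan, and in which every treatment satisfies $c_{i,t}\le\delta b_t$ or $c_{i,t}>b_t$. For $0<\varepsilon\le1$, an $\varepsilon$-good plan can be computed with forecast $16o/\varepsilon$.*

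*Proof.* There are no large treatments, so each $X^j$ depends only on the data of $W_j$. Thus $Y_j$ is known once the data of $B_{j+1}$ are known, and $2L\le16o/\varepsilon$. □

For $o\ge2$ and small $\varepsilon$, the order $o/\varepsilon$ cannot be improved. We prove this for even $o$. For odd $o$, use the threshold $o-1$.

**Proposition 3.** *Let $o$ be even, $0<\varepsilon<1$, and let $q\ge0$ be an integer with $q+1<(1-\varepsilon)/(2\varepsilon)$. No deterministic algorithm with forecast $qo$ finds an $\varepsilon$-good plan on all instances of Corollary 2, even with $\kappa=\infty$.*

*Proof.* Take $N$ disjoint edges $ii'$ of unit weight, where $N$ is a large multiple of $o$. All thresholds equal $o$, the horizon is $T=(q+2)o$, and every budget is $b=N/o$. Each cell $i'$ is initially old and always costs $2b$, so it cannot be treated.

Each cell $i$ has initial age 0 and costs 1 up to period $(q+1)o$. In the last $o$ periods it costs $2b$, except in period $(q+1)o+\phi_i$, when it costs 1. Here $\phi_i\in\{1,\dots,o\}$, and each value is given to $b$ cells.

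Treating $i$ in the periods congruent to $\phi_i$ modulo $o$ is feasible and has zero risk. So an $\varepsilon$-good plan must treat each $i$ at least once in any $o$ consecutive periods.

Up to period $o$ the algorithm knows nothing about $\phi$. It leaves at least $(1-\varepsilon)N/2$ of the cells $i$ untreated during $(o/2,o]$. Choose $\phi$ so that at least $(1-\varepsilon)N/2$ of these cells have $\phi_i>o/2$.

Each such cell needs $q+1$ treatments in $(o/2,(q+1)o+o/2]$, all of them after period $o$. It needs one more in period $(q+1)o+\phi_i$. Every other cell $i$ needs $q+1$ treatments after period $o$. The total is at least $(q+1)N+(1-\varepsilon)N/2$, which exceeds the available $(1+\varepsilon)(q+1)N$. □

## 4 HARDNESS OF $BFTS$ IN GRIDS

Grids are bipartite, so the hardness of vertex cover does not transfer to them directly. We overcome this by using the expiry of early treatments. Since the horizon then exceeds the threshold, every cell of the rectangle eventually becomes old, and the reduction must account for all of them. As in (Demange and Ekim, 2013), we start from a grid drawing of a planar graph.

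**Theorem 2.** *$BFTS$ is NP-hard in rectangular grid graphs with unit costs, unit weights, $T=61$ periods and the same threshold $o=41$ for all cells.*

*Proof.* We reduce from vertex cover in a planar graph $G_0=(V_0,E_0)$ of maximum degree at most 3 without isolated vertices (Garey and Johnson, 1977). Let $\tau$ be the minimum size of a vertex cover of $G_0$.

*Step 1: an induced subgraph $H$ of the grid.* In polynomial time, draw $G_0$ with its vertices at lattice points and its edges as internally disjoint lattice paths, in polynomial area (Tamassia and Tollis, 1989). Scale the drawing by 40 and put all its lattice points in $H$. A cell is *even* or *odd* according to the sum of its coordinates.

A *probe* is a straight path of three new cells, whose first cell is adjacent to a given cell of $H$. We say that it is *attached* to that cell.

On each edge of $G_0$, choose one scaled unit segment and an odd cell within distance 1 of its midpoint. Take local coordinates with this cell as origin and the segment as horizontal axis. The ends of the edge are called *left* and *right* accordingly. We build the following gadget.

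- The cells $u=(0,0)$ and $v=(1,0)$ form the *switch*.
- The *upper arm* consists of $(0,1),\dots,(0,7)$, with probes pointing right attached to $(0,3)$, $(0,5)$ and $(0,7)$.
- The *lower arm* consists of $(1,-1),\dots,(1,-6)$, with probes pointing left attached to $(1,-2)$, $(1,-4)$ and $(1,-6)$.
- Probes pointing up are attached to $(-2,0)$ and $(-4,0)$, and a probe pointing down is attached to $(4,0)$.

In addition, each vertex of $G_0$ receives one *private probe* on one of its edges. It points up from $(-6,0)$ if the vertex is the left end, and down from $(6,0)$ if it is the right end.

Everything added lies within distance 7 of the origin in each coordinate, so different gadgets are far apart. The coordinates show that the grid induces no edges besides those described.

The cells of the switches and probes are called *marked*. The components that they induce are exactly the switches and the probes. Let $\nu$ be their number, and let $N$ be the number of cells of $H$.

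*Step 2: the instance.* Let $\Gamma$ be a rectangular grid containing $H$ in its interior. Make it large enough to contain also $N$ interior *spare* cells, outside $H$ and adjacent neither to $H$ nor to each other.

Marked cells have initial age 40, the other cells of $H$ have initial age 20, and all remaining cells have initial age 0. Without treatment, they become old in periods 1, 21 and 41 respectively. Set $b_1=\nu$ and $b_{21}=N$, and set all other budgets to zero.

Let $S_1$ and $S_2$ be the sets treated in periods 1 and 21, and let $S=S_1\cup S_2$. The first treatments last until period 41 and the second until period 61. Write $\operatorname{unc}_K(A)$ for the number of edges of a graph $K$ with no end in $A$, and $e(A)$ for the number of grid edges inside $A$. With $H_1$ the graph induced by the marked cells, the risk equals

$$20\operatorname{unc}_{H_1}(S_1)+20\operatorname{unc}_{H}(S)+\operatorname{unc}_\Gamma(S)+20\operatorname{unc}_\Gamma(S_2).$$

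We have $\operatorname{unc}_\Gamma(A)\ge|E(\Gamma)|-4|A|+e(A)$, with equality when $A$ lies in the interior.

Colour a cell of $H$ *red* if it is in $S_1$, *blue* if it is in $S_2\setminus S_1$, and *white* otherwise. An edge of $H$ is *bad* if both its ends are white, if both are blue, or if both are marked and neither is red. Let $\beta$ be the number of bad edges and $f$ the number of red–blue edges of $H$. Then every feasible plan satisfies

$$\text{risk}\ \ge\ R_0+20\beta+f,\qquad\text{where }R_0=21|E(\Gamma)|-4\nu-84N.\tag{7}$$

We show that the minimum risk is $R_0+3|E_0|+\tau$.

*Step 3: one gadget.* Delete from $H$ the switches and the last two cells of every probe. What remains is one tree for each vertex of $G_0$ and one tree for each arm.

A tree without red cells or bad edges has one of two *states*. In state 1 its even cells are blue and its odd cells white, and in state 0 the reverse holds.

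Suppose that a probe on a tree of state $s$ has a red middle cell. Its first two cells then contribute $s$ to $f$ if it is attached to an odd cell, and $1-s$ if it is attached to an even cell. The probes on the axis are attached to odd cells, and those on the arms to even cells.

Consider a gadget that has no bad edge, whose probes have red middle cells, and whose switch has exactly one red cell. Let its left tree, right tree, upper arm and lower arm have states $x,y,x',y'$. Its nine non-private probes contribute at least

$$2x+y+3(1-x')+3(1-y'),$$

with equality if their last cells are white. There are two cases for the switch.

- If $u$ is red, then $v$ differs in colour from both $(2,0)$ and $(1,-1)$, so $y'=y$. The edges at $u$ contribute $x+x'+y$, for a total of $6+3x-2x'-y$.
- If $v$ is red, then likewise $x'=x$. The edges at $v$ contribute $(1-x)+(1-y)+(1-y')$, for a total of $9-2x-4y'$.

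Thus the gadget contributes at least 3, and at least 4 when $x=y=0$. If $x=1$ or $y=1$, the value 3 is attained with $x'=y'=1$: make $v$ red if $x=1$, and make $u$ red otherwise.

*Step 4: from a cover to a plan.* Take a minimum vertex cover of $G_0$. Give state 1 to the trees of its vertices and state 0 to the other vertex trees. Colour each gadget as just described, with all middle cells of probes red and all last cells white.

There are exactly $\nu$ red cells, no two of them adjacent, and there is no bad edge. Each gadget contributes 3 to $f$ and the private probes contribute $\tau$ in total. Add spare cells to the blue cells to obtain $|S_2|=N$. Equality then holds in (7), and the risk is $R_0+3|E_0|+\tau$.

*Step 5: from a plan to a cover.* Take any feasible plan. A *defect* is a bad edge, an unmarked red cell of $H$, or a switch or probe with at least two red cells.

There are at most $\nu$ red cells. So the defects of the last two kinds are no more numerous than the switches and probes with no red cell, and each of those contains a bad edge. Hence there are at most $2\beta$ defects.

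Assign each defect to one vertex of $G_0$. A defect within the tree of a vertex and its attached probes goes to that vertex. Every other defect involves the switch, an arm or an arm's probe of some edge, and goes to the left end of that edge.

Call a vertex *spoilt* if it receives a defect, and let $\sigma\le2\beta$ be the number of spoilt vertices. The tree of an unspoilt vertex has a state $s$, and its private probe contributes at least $s$ to $f$. Step 3 applies to every edge with two unspoilt ends, and there are at least $|E_0|-3\sigma$ such edges.

Form a vertex cover $C$ from the spoilt vertices, the unspoilt vertices of state 1, and one end of each edge whose two ends are unspoilt and of state 0. Then

$$f\ge3(|E_0|-3\sigma)+(|C|-\sigma)\ge3|E_0|+\tau-20\beta.$$

By (7), the risk is at least $R_0+3|E_0|+\tau$. This completes the reduction. □

## 5 DISCUSSION AND FUTURE DIRECTIONS

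With bounded thresholds, our results describe the budgeted problem on planar landscapes as follows.

1. Exact optimisation is NP-hard, even in rectangular grids with unit costs, one vegetation type and a fixed horizon.
2. Any fixed percentage of extra budget makes the optimal risk attainable in polynomial time, for any horizon and any fixed limit on patch sizes.
3. When treatments are small, the required forecast grows as $o/\varepsilon$ and does not depend on the horizon.

Planarity is used only through Fact 1. With adjusted constants, the proof applies to any graph given with a layering in which $q$ consecutive layers have treewidth $O(q)$. This includes grids with diagonal adjacencies, where the columns serve as layers.

The algorithm is theoretical: its exponent is large and $\delta$ is very small. The merging step of Proposition 2, however, needs only a separator and one linear program. It does not depend on how the window plans were obtained, so it could be tested on plans produced by an integer programming solver.

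Several cases are not covered. Our method adds treatments freely, so it does not handle an ecological minimum interval between two treatments of the same cell. We assumed that costs do not depend on the age of the vegetation, and that a finite limit $\kappa$ is a constant. Finally, Theorem 2 relies on $T>o$. It says nothing about a fixed horizon with $T\le o$, which includes the regime $T<o$ of the hardness result announced in (Demange and Tanasescu, 2016).
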